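# Half a Call per Pair: The Budget Threshold for Oracle-Rate Estimation with Multiple LLM Judges

Claude

*Autonomous unpublished manuscript*

**Abstract.** A typical LLM evaluation has many queries and can afford only a few judge calls on each. In the multi-judge model of Lee et al. (2026), the known guarantees for unknown variances require every judge to be called many times on every query. We ask how small the budget per query can be if the $\ell_p$-error is to stay within a constant factor of the known-variance oracle, uniformly over instances, as the number $K$ of queries grows. For Gaussian scores there is a finite threshold. With $J$ judges of unit cost it equals
$$\frac J2+p+\Big(\frac43+o(1)\Big)\sqrt{J\log J}\qquad(J\to\infty).$$
The oracle rate is therefore attainable while about half of the query–judge pairs are never called. With one judge the threshold is exactly $1+\lceil p^2/(p+2)\rceil$ calls, which is $p$ for every integer $p\ge2$. For unequal costs it is asymptotic to half the total cost of the panel, provided that no judge dominates this total. Our algorithm repeats a call mainly when the first response lies near the running median. Below our lower bounds, every adaptive algorithm loses a power of $K$.

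## 1 Introduction

LLM judges differ in price, and their reliability changes from one query to the next. Lee et al. (2026) model this with $K$ queries and $J$ unbiased judges, where judge $j$ costs $c_j$ per call and has variance $\sigma_{k,j}^2$ on query $k$. They find the best allocation of a budget $B$ when the variances are known, and show that it needs only one judge per query. Their algorithm Est-IVWE learns this allocation from a pilot sample of every query–judge pair.

The pilot is expensive. For Gaussian scores, their guarantee at confidence $1-\delta$ requires more than $16\log(4KJ/\delta)$ calls per pair (their Theorem F.4). The budget per query must thus grow with the benchmark, and must far exceed the cost of consulting each judge once. This leads to our question:

> *How small can the budget per query be, if a learner who does not know the variances is to stay within a constant factor of the oracle on arbitrarily large benchmarks?*

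A natural guess is two calls per pair, since one response carries no variance estimate and any judge may be the only reliable one. For large panels this guess is too high by a factor of four.

**Contributions.** We locate the threshold as follows (**Section 3**).

*(a) An algorithm without forced exploration.* With unit costs, about $J/2$ calls per query suffice (**Section 4**). One factor of two is saved by stopping at the first judge that is accurate relative to the benchmark as a whole. The other is saved through the common mean, which lets us pass over most judges after one response. For finite $p$, neither the budget nor the error carries a factor $\log K$.

*(b) Matching lower bounds.* These are exact for one judge. For many judges of equal cost they match the upper bound through the second-order term, including its constant $4/3$ (**Section 5**). They hold for all adaptive algorithms and every fixed confidence level.

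*(c) The role of the noise model.* For arbitrary bounded scores no finite threshold exists (**Section 6**).

**Related Work.** Choosing a sample size from a pilot variance estimate goes back to Stein (1945). Adaptive allocation with one judge is studied by Antos et al. (2010), Carpentier et al. (2011), Aznag et al. (2025, 2026) and Saha et al. (2026). For Gaussian scores and finite norms, the relative regret bound of Aznag et al. (2025) has a leading term of order $K\log B/B$, which is unbounded when $B/K$ is fixed. Neufeld et al. (2014) treat one query and several unbiased sources with costs, and bound the regret as the budget grows. To our knowledge, the threshold at a fixed budget per query has not been studied.

Our proofs borrow several ideas. Combining a median interval with coincidences between observations is familiar from common-mean estimation with one sample per source (Chierichetti et al., 2014; Devroye et al., 2020). We use the median interval to decide which source to call again. Hiding an object with probability proportional to its inspection cost is standard in search games (Lidbetter, 2013). Our reduction to one query uses a Lagrangian relaxation in the spirit of Whittle (1988). The hard instance uses the fact that the Laplace law is a Gaussian scale mixture (Andrews and Mallows, 1974).

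## 2 Problem Setting

Fix $p\in[1,\infty)$, $\delta\in(0,1)$ and costs $c\in\mathbb R_{>0}^J$. Write $C=\sum_jc_j$, and let $\|c\|$ be the Euclidean norm. A call to the pair $(k,j)$ costs $c_j$ and returns an independent $\mathcal N(s_k,\sigma_{k,j}^2)$ response. The scores $s\in\mathbb R^K$ and the positive variances are unknown and arbitrary. An algorithm may be adaptive and randomized. It must spend at most $B$ almost surely, and it returns an estimate $\hat s$.

The oracle rate of Lee et al. (2026, Theorems 3.2 and F.6) is $\sqrt{\mathcal A_p^*/B}$, where
$$\mathcal A_p^*=\Big(\sum_k\big(\min_jc_j\sigma_{k,j}^2\big)^{\frac p{p+2}}\Big)^{\frac{p+2}p}.$$

**Definition 2.1 (Budget Threshold).** Let $\rho_K(b)$ be the infimum of all $\rho$ for which some algorithm with budget $B=bK$ satisfies
$$\mathbb P\Big(\|\hat s-s\|_p\le\rho\sqrt{\mathcal A_p^*/B}\Big)\ge1-\delta\quad\text{at every instance }(s,\sigma).$$
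The *budget threshold* is $b^*=\inf\{b:\limsup_{K\to\infty}\rho_K(b)<\infty\}$.

Throughout, we write
$$r=\frac{2p}{p+2},\quad q=\frac{p^2}{p+2},\quad\nu=\lceil q\rceil,\quad u_k=\min_j\sigma_{k,j},\quad\theta=\Big(\frac1K\sum_ku_k^r\Big)^{1/r}.$$
Note that $q=p-r=pr/2$. Since $1/r=1/2+1/p$,
$$\sqrt{c_{\min}/b}\;K^{1/p}\theta\le\sqrt{\mathcal A_p^*/B}\le\sqrt{c_{\max}/b}\;K^{1/p}\theta.\tag{1}$$
The goal is therefore $\|\hat s-s\|_p^p\lesssim K\theta^p$. Constants hidden in $\lesssim$ never depend on $K$ or on the instance.

**Discussion.** Budget can be left unspent, so $\limsup_K\rho_K(b)$ is finite for every $b>b^*$. With known variances, rounding up the oracle allocation works for any $b>c_{\max}$. Any excess of $b^*$ over $c_{\max}$ is thus caused by not knowing the variances.

## 3 The Budget Threshold

**Theorem 3.1 (Main Result).** *For every $p\in[1,\infty)$ and $\delta\in(0,1)$, the following hold.*

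*(i) If $J=1$, then $b^*=\big(1+\lceil p^2/(p+2)\rceil\big)c_1$.*

*(ii) If all costs equal $1$, then as $J\to\infty$, uniformly in $p$ and $\delta$,*
$$b^*=\frac J2+p+\Big(\frac43+o(1)\Big)\sqrt{J\log J}.$$

*(iii) For arbitrary costs and $J\ge2$,*
$$b^*\ge\max\Big\{\frac C2+\Big(\nu+\frac12\Big)\frac{\|c\|^2}C,\ (\nu+1)c_{\max}\Big\},$$
$$b^*\le\min\Big\{\frac C2+pc_{\max}+\frac43\|c\|\sqrt{2\log\frac C{\|c\|}}+9\|c\|,\ \ C+\lceil p\rceil c_{\max}\Big\}.$$

The upper bounds follow from Theorem 4.2 and Proposition 4.3. The lower bounds follow from Theorem 5.1 and Proposition 5.2.

By (iii), $b^*$ is always of order $C+pc_{\max}$. For fixed $p$ we have $b^*\sim C/2$ whenever $c_{\max}/C\to0$, because $\|c\|^2\le c_{\max}C$. For ten unit-cost judges and $p=2$, the threshold lies between $6.5$ and $12$ calls per query.

The exponent $q$ has a simple meaning. Suppose that a query is $M$ times noisier than a typical one. The oracle gives it $M^r$ times more calls, which reduces its $p$-th power error by a factor $M^q$. Meanwhile, $n$ responses make it look typical with probability of order $M^{-(n-1)}$. The learner can afford such mistakes exactly when $n-1\ge q$.

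## 4 Screen-then-Estimate: An Algorithm without Forced Exploration

The learner need not find the best judge for each query. By (1), an error of order $\theta$ per query is acceptable. By Markov's inequality, most queries have a judge whose standard deviation is at most a constant times $\theta$. It is enough to find such a judge cheaply, and to treat the few remaining queries with care.

**Definition 4.1 (Screen).** A *screen* is a single-query procedure with inputs $\eta,\tau>0$. It calls each judge at most $\lceil p\rceil+1$ times, and then either rejects or accepts with an estimate $y$. It has *price* $\beta$ if for each $\eta$ there is a constant $\Gamma$ such that, for all $\tau$, $s$ and $(\sigma_j)$, with $u=\min_j\sigma_j$:

- **(S1)** $\mathbb E[|y-s|^p\,\mathbb 1\{\text{accept}\}]\le\Gamma(\tau^p+\tau^qu^r)$.
- **(S2)** If $u\le\tau$, the rejection probability is at most $\eta$ and the expected cost is at most $\beta+\eta$.

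> **Algorithm 1: Screen-then-Estimate.** Every phase uses fresh calls. If a call would exceed the budget, stop and return $0$.
>
> *Phase I: Calibration.* Draw $n_0=\lceil\eta^{-1}\log(8/\delta)\rceil$ queries uniformly with replacement. On the $i$-th, call every judge twice and let $D_i$ be the smallest of the $J$ absolute differences. Set $\tau=2J\max_iD_i$.
>
> *Phase II: Screening.* Run the screen independently on every query. Keep the accepted estimates, and let $\mathcal R$ be the set of rejected queries.
>
> *Phase III: Allocation.* For each $k\in\mathcal R$ and each $j$, collect $\lceil p\rceil+2$ responses. Let $d_{k,j}$ be the largest distance from the first of them to the others. Let $\hat\jmath(k)$ attain $d_k=\min_jd_{k,j}$, and put $S=\sum_{k\in\mathcal R}d_k^r$. Estimate $s_k$ by the mean of $\lceil\eta Kd_k^r/S\rceil$ further responses from $\hat\jmath(k)$.

Phase III is a variant of Est-IVWE with a pilot of constant size, applied to a small fraction of the queries.

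**Theorem 4.2 (From Screens to the Oracle Rate).** *Given a screen of price $\beta$ and any $b>\beta$, Algorithm 1 with small enough $\eta$ shows that $\limsup_K\rho_K(b)<\infty$.*

*Proof sketch.* Calibration gives $\tau\lesssim\theta$, and $u_k\le\tau$ for all but $2\eta K$ queries. Screening then costs $(\beta+O(\eta))K$ and rejects $O(\eta K)$ queries. Property (S1) controls the accepted queries, and negative moments of $d_{k,j}$ control the rest. Appendix A contains the full proof. ∎

For one judge, our screen makes $\nu+1$ calls. It accepts the first response if all the others lie within $L\tau$ of it, where $L\ge1$ is a large constant depending on $\eta$. For several judges we use the following rule.

> **Algorithm 2: Median Screen.** Set $\lambda=\sqrt{2\log(C/\|c\|)}$, and let $X_j$ denote the first response of judge $j$.
>
> To *test* $j$, call it up to $\lceil p\rceil$ more times. The first new response must lie within $L^2\tau$ of $X_j$, and the later ones within $L^3\tau$. The test fails at the first violation. If it passes, accept $y=X_j$ and stop.
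>
> 1. Draw a uniform permutation $\pi$ of the judges. For $m=1,\dots,J$, call $\pi(m)$ once and compute
> $$W_m=\sum_{i<m}c_{\pi(i)}\,\mathrm{sign}(X_{\pi(i)}-X_{\pi(m)}),\qquad w_m=\Big(\sum_{i\le m}c_{\pi(i)}^2\Big)^{1/2}.$$
> Test $\pi(m)$ immediately if it is *central*, meaning $|W_m|\le\lambda w_m$, or *near*, meaning that $X_{\pi(m)}$ is within $L\tau$ of an earlier first response.
> 2. Test the untested judges in turn. Reject if all tests fail.

**Proposition 4.3 (Prices of the Screens).** *The one-judge screen has price $(\nu+1)c_1$. For $J\ge2$, Algorithm 2 has price*
$$\frac C2+pc_{\max}+\frac43\lambda\|c\|+9\|c\|.$$
*The variant that regards every judge as central has price $C+\lceil p\rceil c_{\max}$.*

*Proof sketch.* Consider unit costs. An accurate judge responds almost exactly at $s$, so its $W_m$ is a sum of fair signs. It therefore fails to be central with probability $O(J^{-1/2})$. An earlier judge in position $m$ has a uniformly distributed rank, whatever the variances are, so it is central with probability about $\sqrt{\log J/m}$. The search passes position $m$ with probability about $1-m/J$, and
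$$\sum_{m\le J}\Big(1-\frac mJ\Big)\sqrt{\frac{\log J}m}\approx\frac43\sqrt{J\log J}.$$
Appendix B contains the full proof. ∎

## 5 Matching Lower Bounds

Our hard instances force the learner first to find an accurate judge and then to verify it. Fix $\zeta>0$ and the law of a hidden judge $G\in[J]$. For large $M$, the single-query prior $\mu_M$ draws $G$ and the following quantities independently:

- The score $s$ is uniform on $[-M^2,M^2]$.
- Each judge $j\ne G$ is *noisy*: $\sigma_j^2=M^2V_j$, where $V_j-\zeta$ is exponential with mean $2$.
- With probability $1-M^{-r}$ the query is *ordinary*, and $\sigma_G=1$. Otherwise it is *exceptional*, and $\sigma_G=M$.

A *strategy* is a single-query algorithm that makes a bounded number of calls. For a strategy that always calls every judge at least twice, let $\mathcal S$ be the amount spent on judges other than $G$ before the second call to $G$. The *search cost* is
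$$\mathcal S^*=\liminf_{M\to\infty}\ \inf\ \mathbb E_{\rm ord}[\mathcal S].$$
The infimum is over such strategies, and $\mathbb E_{\rm ord}$ conditions on the query being ordinary.

**Theorem 5.1 (Search Plus Verification).** *There is $\gamma=\gamma(p)>0$ such that, if $b<\mathcal S^*+(\nu+1)\mathbb E[c_G]$, then $\rho_K(b)\ge K^\gamma$ for all large $K$.*

*Proof sketch.* We charge a single-query strategy for its calls and for large errors. If it often stops after at most $\nu$ calls to $G$, then it overlooks too many exceptional queries. A submartingale argument transfers the resulting cost bound to $K$ queries that share one budget. Appendix C contains the full proof. ∎

**Proposition 5.2 (Search Costs).**

*(a) If $\mathbb P(G=j)=c_j/C$, then $\mathcal S^*\ge(C^2-\|c\|^2)/(2C)$.*

*(b) Let all costs equal $1$ and let $G$ be uniform. Let $f$ be the convolution of the Laplace density $e^{-|z|}/2$ with $\mathcal N(0,\zeta)$. For fixed $\zeta$, as $J\to\infty$,*
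$$\mathcal S^*\ge\frac{J-1}2+\Big(\frac83f(0)-o(1)\Big)\sqrt{J\log J}.$$

*Proof sketch.* For (b), measure responses in units of $M$. The first responses of noisy judges are then nearly Laplace, and for this law the median is efficient. An economical strategy may skip the accurate judge only with probability $J^{-1/2+o(1)}$. By a change of measure, it must then also repeat its call to a noisy judge in position $m$ whose response is within about $\sqrt{\log J/m}$ of $s$. Appendix D contains the full proof. ∎

These results give the lower bounds of Theorem 3.1. Hiding $G$ at the most expensive judge gives $(\nu+1)c_{\max}$, which covers (i). Part (a), with $\mathbb E[c_G]=\|c\|^2/C$, gives the other bound in (iii). For (ii), use part (b) and $\nu+1>p-1$, and note that $f(0)\to1/2$ as $\zeta\to0$. The search cost depends on neither $p$ nor $\delta$, which gives the uniformity.

## 6 Beyond Gaussian Scores

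The upper bounds use three properties of the standardized errors: median zero, a bounded density, and a bounded moment of order $\max\{p,2\}$. Some restriction of this kind is necessary, because a noisy judge with discrete scores can repeat the same answer by chance.

**Proposition 6.1 (No Threshold for General Bounded Scores).** *Suppose that Definition 2.1 ranges over all unbiased score distributions on $[0,1]$ with positive variances. Then $\rho_K(b)\to\infty$ for every $b$.*

Appendix E contains the proof. The proposition is consistent with the bounded-score theorem of Lee et al. (2026), where the instance is fixed and the budget grows.

## 7 Conclusion and Future Work

For Gaussian scores, the oracle rate becomes attainable at a constant budget per query. On a large panel this budget is about half the cost of consulting every judge once. The second-order term is the cost of distinguishing an accurate judge from judges that land near the true score by chance.

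Our results concern constant-factor optimality as $K\to\infty$. The factor depends on $J$, the costs, $p$, $\delta$ and the distance to the threshold, and we have not optimized it. We have also not determined the exact threshold for a fixed $J\ge2$, or its second-order term for unequal costs. A natural next step is to find the best factor as a function of $b$.

## A Proof of Theorem 4.2: From Screens to the Oracle Rate

For independent $X,X'\sim\mathcal N(s,\sigma^2)$, any $x\in\mathbb R$ and any $t>0$,
$$\mathbb P(|X-x|\le t)\le t/\sigma,\qquad\mathbb P(|X-X'|>t)\le2\sigma^2/t^2.\tag{2}$$
We analyze the algorithm without its budget cutoff, and show that the cutoff is not reached on the successful event.

**Phase I.** The $D_i$ are i.i.d. copies of an atomless variable $D$. Except with probability $(1-\eta)^{n_0}\le\delta/8$, the law of $D$ puts mass at most $\eta$ above $\max_iD_i=\tau/(2J)$. On a query with $u_k>\tau$, (2) and a union bound show that $D>\tau/(2J)$ with probability at least $1/2$. Hence
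$$\#\{k:u_k>\tau\}\le2\eta K.$$
Since $r<2$, Jensen's inequality gives $\mathbb E D^r\le2\theta^r$. Except with a further probability $\delta/8$, we therefore have $\tau\le2J(16n_0/\delta)^{1/r}\theta$. Condition on a value of $\tau$ with both properties.

**Phase II.** The runs of the screen are independent, and each costs at most $\bar c=(\lceil p\rceil+1)C$. By (S2), their expected total cost is at most $(\beta+\eta+2\eta\bar c)K$, and $\mathbb E|\mathcal R|\le3\eta K$. By Hoeffding's inequality, with probability $1-o(1)$ uniformly over instances, the total cost is at most $(\beta+2\eta+2\eta\bar c)K$ and $|\mathcal R|\le4\eta K$.

On this event, the three phases together cost at most
$$2n_0C+K\big(\beta+2\eta+2\eta\bar c+4\eta(\lceil p\rceil+2)C+5\eta c_{\max}\big).$$
This is at most $bK$ for small $\eta$ and large $K$. Moreover, (S1) gives
$$\mathbb E\sum_{k\notin\mathcal R}|\hat s_k-s_k|^p\le\Gamma K(\tau^p+\tau^q\theta^r)\lesssim K\theta^p.\tag{3}$$

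**Phase III.** Condition on the first two phases. By (2), $\mathbb P(d_{k,j}\le x\sigma_{k,j})\le x^{\lceil p\rceil+1}$. Hence $d_{k,j}/\sigma_{k,j}$ has finite moments of orders $-p$, $-q$ and $r$, and its law does not depend on the instance.

Let $j_*$ attain $u_k$. Since $d_k\le d_{k,j_*}$, we have $\mathbb ES\lesssim K\theta^r$. Using $p=q+r$,
$$\sigma_{k,\hat\jmath(k)}^p\,d_k^{-q}\le u_k^p\,d_{k,j_*}^{-q}+\sum_{j\ne j_*}\Big(\frac{\sigma_{k,j}}{d_{k,j}}\Big)^pd_{k,j_*}^r.$$
By independence across judges, the right side has expectation $\lesssim u_k^r$. Thus $T=\sum_{k\in\mathcal R}\sigma_{k,\hat\jmath(k)}^pd_k^{-q}$ satisfies $\mathbb ET\lesssim K\theta^r$.

The final responses are fresh and $pr/2=q$, so
$$\mathbb E\Big[\sum_{k\in\mathcal R}|\hat s_k-s_k|^p\,\Big|\,(d_{k,j})\Big]\lesssim\Big(\frac S{\eta K}\Big)^{p/2}T.\tag{4}$$
When $S,T\lesssim K\theta^r$, this is $\lesssim K\theta^{q+r}=K\theta^p$.

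Apply Markov's inequality at level $\delta/8$ to each of (3), $S$, $T$ and (4). Then $\|\hat s-s\|_p^p\lesssim K\theta^p$, except with total probability $3\delta/4+o(1)$. Inequality (1) completes the proof. ∎

## B Proof of Proposition 4.3: Prices of the Screens

**One judge.** Conditioning on the first response and using (2),
$$\mathbb E[|y-s|^p\mathbb 1\{\text{accept}\}]\lesssim u^p\min\{1,L\tau/u\}^\nu\le(L\tau)^qu^r,$$
because $\nu\ge q$. If $u\le\tau$, the rejection probability is at most $2\nu/L^2$. The cost is always $(\nu+1)c_1$.

**Several judges: (S1).** Draw all potential responses in advance, so that centrality and the outcome of every test are always defined. By (2),
$$\mathbb E[|X_j-s|^p\mathbb 1\{j\text{ passes}\}]\lesssim\sigma_j^p\min\{1,L^3\tau/\sigma_j\}^{\lceil p\rceil}\le(L^3\tau)^p.$$
Summing over $j$ proves (S1).

**Several judges: (S2).** Fix $j_*$ with $\sigma_{j_*}\le\tau$. Let $\mathcal G$ be the event that the following three statements hold.

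1. $|X_{j_*}-s|\le L\tau$, and $j_*$ passes its test.
2. Every judge whose first response is within $L\tau$ of another first response passes the first comparison of its test.
3. Every judge that passes its first comparison passes its whole test.

Statement 1 fails with probability at most $L^{-2}+2\lceil p\rceil L^{-4}$. By (2), with $x=L\tau/\sigma_j$, judge $j$ violates statement 2 with probability at most
$$\min\{Jx,\ 2/(Lx)^2\}\le(2J^2/L^2)^{1/3}.$$
With $x=L^2\tau/\sigma_j$, it violates statement 3 with probability at most
$$\min\{x,\ 2\lceil p\rceil/(Lx)^2\}\le(2\lceil p\rceil/L^2)^{1/3}.$$
We can therefore choose $L$, independently of the instance and of $\tau$, so that $\max\{1,\bar c\}\,\mathbb P(\mathcal G^c)\le\eta$.

On $\mathcal G$ the screen accepts, each failed test costs one call, and every judge that fails a test in step 1 is central. Let $g$ be the position of $j_*$ in $\pi$. Let $\mathcal M$ be the event that $j_*$ is neither central nor near. On $\mathcal G$, the cost is at most
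$$\sum_{m\le g}c_{\pi(m)}+\sum_{m<g}c_{\pi(m)}\mathbb 1\{|W_m|\le\lambda w_m\}+\lceil p\rceil c_{\max}+2C\,\mathbb 1_{\mathcal M\cap\mathcal G}.\tag{5}$$
The first sum has expectation $(C+c_{j_*})/2$.

*Missing $j_*$.* On $\mathcal M\cap\mathcal G$, each earlier first response is farther from $X_{j_*}$ than $s$ is. Hence $W_g=\sum_{i<g}c_{\pi(i)}\mathrm{sign}(X_{\pi(i)}-s)$ on this event. Given $\pi$, the signs in this sum are independent and fair. Hoeffding's inequality gives
$$\mathbb P(\mathcal M\cap\mathcal G)\le2e^{-\lambda^2/2}=2\|c\|/C.$$
The last term of (5) thus has expectation at most $4\|c\|$.

*Failed tests.* Condition on $g>m$, on the set of the first $m$ judges, and on all responses. Then $w_m$ is fixed and $\pi(m)$ is uniform on this set. Sort the set by first response. When the choice of $\pi(m)$ moves from a judge $j$ to the next judge $j'$ in this order, $W_m$ decreases by $c_j+c_{j'}$.

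The central choices therefore form a block. Twice its total cost, minus the costs of its two endpoints, is at most $2\lambda w_m$. Each cost in the set is at most $w_m$, so the block has total cost at most $(\lambda+1)w_m$.

By Jensen's inequality, $\mathbb E[w_m\mid g>m]\le\|c\|\sqrt{m/(J-1)}$. The second sum in (5) therefore has expectation at most
$$\frac{(\lambda+1)\|c\|}{\sqrt{J-1}}\sum_{m=1}^J\frac{1-m/J}{\sqrt m}\le\frac43(\lambda+1)\|c\|\sqrt{\frac J{J-1}}\le\frac43(\lambda+2)\|c\|.$$
The first inequality compares the sum with an integral. The second uses $\sqrt{J/(J-1)}\le1+1/J$ and $\lambda+1\le\sqrt{\log J}+1\le J$.

Adding the four terms and using $c_{\max}\le\|c\|$ gives the stated price. If every judge is regarded as central, then $\mathcal M$ is empty and the two sums in (5) have total expectation $C$. ∎

## C Proof of Theorem 5.1: Search Plus Verification

### C.1 From One Query to Many

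Given a single-query prior $\mu$, a radius $t>0$ and a penalty $\Lambda\ge1$, define the *risk* of a strategy with output $y$ as
$$\mathbb E[\text{cost}]+\Lambda\,\mathbb P(|y-s|\ge t).$$
The next lemma does not require Gaussian scores.

**Lemma C.1.** *Suppose that every strategy has risk at least $v>b$. Draw $K$ queries independently from $\mu$, and run any algorithm with budget $bK$. With probability at least $1-2e^{-\kappa K/\Lambda^2}$,*
$$\#\{k:|\hat s_k-s_k|\ge t\}\ge\frac{(v-b)K}{3\Lambda}.$$
*Here $\kappa>0$ depends only on $b$, $v$ and the costs.*

*Proof.* For a single-query history $h$, let $e(h)=\inf_y\mathbb P(|y-s|\ge t\mid h)$. The infimum may be taken over rational $y$, so $e$ is measurable. Set $F_0=\Lambda e$ and
$$F_{n+1}(h)=\min\Big\{\Lambda e(h),\ \min_j\big(c_j+\mathbb E[F_n(h,j,X)\mid h]\big)\Big\},$$
where $X$ is a new response from judge $j$. Then $F_n(\varnothing)$ is the optimal risk with at most $n$ calls, so it is at least $v$. The functions $F_n$ decrease to a limit $F$ that satisfies
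$$F(\varnothing)\ge v,\qquad0\le F\le\Lambda e,\qquad F(h)\le c_j+\mathbb E[F(h,j,X)\mid h]\ \text{ for all }j.$$

Fix the algorithm's internal randomness. The likelihood factorizes over queries. Given the transcript, the parameters of different queries are therefore independent, and the posterior of query $k$ depends only on its own history $h_k$.

It follows that the amount spent so far plus $\sum_kF(h_k)$ is a submartingale. It starts at $Kv$ or more, takes at most $bK/c_{\min}$ steps, and has increments bounded by $\Lambda+c_{\max}$. Put $\xi=(v-b)/3$. By Azuma's inequality, its final value is at least $K(v-\xi)$, except with probability $e^{-\kappa K/\Lambda^2}$.

At most $bK$ is spent, so this event implies $\sum_ke(h_k)\ge2\xi K/\Lambda$. Given the final transcript, the events $\{|\hat s_k-s_k|\ge t\}$ are independent and have probabilities at least $e(h_k)$. By Hoeffding's inequality, at least $\xi K/\Lambda$ of them occur, except with probability $e^{-2\xi^2K/\Lambda^2}$. ∎

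### C.2 The Cost of Verification

Take $\mu=\mu_M$, and set
$$a=\frac{q-\nu+1}2\in\Big(0,\frac12\Big],\qquad t=\frac M2,\qquad\Lambda=M^{p-a}.$$
Let $N_G$ be the number of calls to $G$. Write $\mathbb P_{\rm exc}$ for the law given that the query is exceptional.

**Lemma C.2.** *Fix $v<\infty$. Then $\mathbb P_{\rm ord}(N_G\le\nu)\to0$ as $M\to\infty$, uniformly over strategies of risk at most $v$.*

*Proof.* Fix constants $n_1$ and $w$. Let $\mathcal E$ be the event that $N_G\le\nu$, at most $n_1$ calls are made, every observed response is within $w$ standard deviations of $s$, and $|s|\le M^2-M$. For large $M$,
$$\mathbb P_{\rm ord}(N_G\le\nu)\le\mathbb P_{\rm ord}(\mathcal E)+\frac{2v}{c_{\min}n_1}+\frac{n_1}{w^2}+\frac1M.$$
We may take $n_1$ and then $w$ arbitrarily large, so it suffices to show that $\mathbb P_{\rm ord}(\mathcal E)\to0$.

Condition on $G$, on $(V_j)$ and on the strategy's randomness. Consider a final history $h$ with responses $x_1,\dots,x_n$ from $G$, where $n\le\nu$. Let $\Pi(s)$ be the product of the densities of the other responses when the score is $s$, and let $\varphi$ be the standard normal density. Under $\mathbb P_{\rm exc}$, the joint density of the score and the history at $(s',h)$ is
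$$\frac{\Pi(s')}{2M^2}\prod_{i\le n}\frac1M\varphi\Big(\frac{x_i-s'}M\Big),\qquad|s'|\le M^2.\tag{6}$$

Under $\mathbb P_{\rm ord}$, let $s'=s+U$, where $U$ is independent and uniform on $[-M,M]$. Restricted to $\mathcal E$, the pair $(s',h)$ has density
$$\frac1{2M^2}\cdot\frac1{2M}\int_{|s-s'|\le M}\mathbb 1_{\mathcal E}(s,h)\,\Pi(s)\prod_{i\le n}\varphi(x_i-s)\,ds.\tag{7}$$
Let $M\ge w$. Wherever the integrand is nonzero, we have $|s'|\le M^2$ and $|x_i-s'|\le2M$. Noisy judges have $\sigma_j\ge M\sqrt\zeta$, so we also have
$$\Pi(s)\le e^{n_1(w+\zeta^{-1/2})^2/2}\,\Pi(s').$$
The integral of $\prod_i\varphi(x_i-s)$ is at most $1$ if $n\ge1$, and at most $2M$ if $n=0$. Hence (7) is at most $\Gamma M^{\nu-1}$ times (6), where $\Gamma$ depends only on $n_1$, $w$, $\zeta$ and $\nu$.

Given $(s,h)$, the event $|y-s'|\ge M/2$ has probability at least $1/2$. Removing the conditioning and using the bound on the risk,
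$$\tfrac12\mathbb P_{\rm ord}(\mathcal E)\le\Gamma M^{\nu-1}\,\mathbb P_{\rm exc}(|y-s|\ge M/2)\le\Gamma M^{\nu-1}\frac{vM^r}{M^{p-a}}=\Gamma vM^{-a}\to0.\qquad∎$$

### C.3 Combining the Two Lemmas

Choose $v$ with $b<v<\mathcal S^*+(\nu+1)\mathbb E[c_G]$, and suppose that a strategy has risk below $v$. Extend it by calling every judge twice after it stops, and define $\mathcal S$ for this extension.

If $N_G\ge\nu+1$, the original strategy spends at least $\mathcal S+(\nu+1)c_G$. In every case it spends at least $\mathcal S-2C$. By Lemma C.2, its expected cost is at least $\mathcal S^*+(\nu+1)\mathbb E[c_G]-o(1)$ as $M\to\infty$. This exceeds $v$ for large $M$, a contradiction. So for large $M$, every strategy has risk at least $v$.

Now set $M=K^{1/(4p)}$, so that $\Lambda\le K^{1/4}$. By Lemma C.1, with probability tending to one,
$$\|\hat s-s\|_p^p\gtrsim\frac K\Lambda M^p=KM^a.$$
Also $\theta^r\le K^{-1}\sum_k\sigma_{k,G_k}^r$. This average has mean at most $2$ and variance at most $M^r/K$, so $\theta^r\le3$ with probability tending to one.

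By (1), the ratio of the error to the oracle rate is then $\gtrsim K^{a/(4p^2)}$. A guarantee that holds with probability $1-\delta$ at every instance also holds with that probability under the prior. Hence $\rho_K(b)\gtrsim K^{a/(4p^2)}$, and we may take $\gamma=a/(5p^2)$. ∎

## D Proof of Proposition 5.2: Search Costs

Let $\mathbb P_g$ be the law of an ordinary query with $G=g$, and let $\mathbb P_0$ be the law when all $J$ judges are noisy. Until $g$ is first called, the transcript has the same law under $\mathbb P_g$ and $\mathbb P_0$.

### D.1 Proof of (a)

By this observation, the cost of the first calls that precede $G$ can be computed using the order of first calls under $\mathbb P_0$, which is independent of $G$. For any fixed order, its expectation is
$$\sum_m\frac{c_{(m)}}C\sum_{i<m}c_{(i)}=\frac{C^2-\|c\|^2}{2C}.\qquad∎$$

### D.2 Proof of (b)

Divide the score and all responses by $M$. Then $s$ is uniform on $[-M,M]$, judge $G$ has standard deviation $1/M$, and a noisy judge has variance $V_j$. The first error of a noisy judge has characteristic function $e^{-\zeta\omega^2/2}/(1+\omega^2)$, so its density is $f$. The logarithm of the Laplace density is $1$-Lipschitz, and convolution preserves this property. Hence $\log f$ is $1$-Lipschitz.

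We use two facts about a log-likelihood ratio $\ell=\log(dQ/dQ')$.

- **(F1)** If $\ell$ takes values in an interval of length $w$, then $\mathrm{KL}(Q,Q')\le w^2/8$. This is Hoeffding's lemma applied to $\mathbb E_Qe^{-\ell}=1$.
- **(F2)** $Q(\ell>1)\le2\,\mathrm{TV}(Q,Q')\le\sqrt{2\,\mathrm{KL}(Q,Q')}$. The first inequality holds because $Q'(\ell>1)\le Q(\ell>1)/e$, and the second is Pinsker's inequality.

Fix $\varepsilon\in(0,1)$. For each $J$ we let $M\to\infty$, and afterwards we let $J\to\infty$. All error terms are uniform over strategies.

**Step 1: Prompt repeats.** The judges are exchangeable, so we may assume that their first calls occur in the order $1,\dots,J$. A *repeat* is a call to a judge that has already been called. Put $\mathcal X=\mathcal S-(G-1)\ge0$. Since $\mathbb E[G-1]=(J-1)/2$, we must bound $\mathbb E\mathcal X$ from below. As $f(0)\le1/2$, we may assume that $\mathbb E\mathcal X\le2\sqrt{J\log J}$.

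Let $\Delta=\lceil J/\log^4J\rceil$. For $m\le J-\Delta$, let $E_m$ be the event that judge $m$ receives its second call before judge $m+\Delta$ receives its first, and before $\Delta$ repeats have gone to other judges.

If $G=m$ and $E_m$ fails, then $\mathcal X\ge\Delta$. Therefore
$$\sum_m\mathbb P_m(E_m^c)\le\frac J\Delta\,\mathbb E\mathcal X\le2\sqrt J\log^{9/2}J.$$
Call $m\in[\varepsilon J,J-\Delta]$ *regular* if $\mathbb P_m(E_m^c)\le J^{-1/2}\log^6J$. All but $o(J)$ indices in this range are regular.

If $G\ge m+\Delta$, then $E_m$ is decided before $G$ is called. When it occurs, the second call to $m$ contributes one to $\mathcal X$. Hence
$$\mathbb E\mathcal X\ge\sum_{m\le J-\Delta}\Big(1-\frac{m+\Delta}J\Big)\mathbb P_0(E_m).\tag{8}$$

**Step 2: Reduction to a shift.** The event $E_m$ is determined by the strategy's randomness, the first response of $m$, fewer than $m+\Delta$ other first responses, and at most $\Delta$ repeats of other judges. Let $\psi(x,t)$ be its probability when the first response of $m$ is set to $x$ and all other judges are noisy with mean $t$. With $Z$ standard normal,
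$$\mathbb P_m(E_m)=\mathbb E\,\psi(s+Z/M,s),\qquad\mathbb P_0(E_m)=\int f(z)\,\mathbb E\,\psi(s+z,s)\,dz.$$

Shifting $s$ by $z$ changes its law by at most $|z|/(2M)$ in total variation. Also, $\psi$ is $\sqrt{J/\zeta}$-Lipschitz in $t$. To see this, condition on the variances and apply Pinsker's inequality to at most $2J$ Gaussian responses. Writing $\Psi(z)=\mathbb E\,\psi(s,s-z)$, we obtain
$$\mathbb P_m(E_m)=\Psi(0)+O_J(1/M),\qquad\mathbb P_0(E_m)=\int f(z)\Psi(z)\,dz+O(1/M).\tag{9}$$

**Step 3: Small shifts cannot be detected reliably.** Let $m$ be regular, and let
$$|z|\le z_m:=(1-\varepsilon)\sqrt{\frac{\log J}m}.$$
We show that $\Psi(z)\ge1-o(1)$, uniformly in $m$ and $z$.

Fix $x$ and enlarge the record of the experiment that defines $\psi(x,t)$. At the outset, record the first responses $x_i$ of all judges $i<m+\Delta$ other than $m$. Also record $V_i$ when judge $i$ is first repeated. Let $Q_t$ be the law of this record. Decompose
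$$\log\frac{dQ_{x-z}}{dQ_x}=\ell_1+\ell_2,$$
where $\ell_1$ comes from the first responses and $\ell_2$ is the conditional log-likelihood ratio of the rest. Under $Q_{x-z}$, the residuals $Y_i=x_i-(x-z)$ are i.i.d. with density $f$.

The term $\ell_1$ is a sum of at most $m+\Delta$ independent variables in $[-|z|,|z|]$. By (F1), its mean is at most
$$\tfrac12(m+\Delta)z_m^2=\tfrac12(1+o(1))(1-\varepsilon)^2\log J,$$
and its variance is $O(\log J)$. Put $H=\frac12(1-\varepsilon)\log J$. Chebyshev's inequality gives $Q_{x-z}(\ell_1>H-1)\to0$.

For $\ell_2$, condition on the first responses. Under $Q_t$ the variances remain independent. The density of $V_i$ at $v$, relative to its prior, is proportional to $v^{-1/2}e^{-(x_i-t)^2/(2v)}$. Since $V_i\ge\zeta$, the log-ratio of its two conditional densities ranges over an interval of length at most $|z|(|Y_i|+|z|)/\zeta$. By (F1), recording $V_i$ adds $O(z^2(1+Y_i^2))$ to the divergence. Given $V_i$, each repeated response adds at most $z^2/(2\zeta)$.

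The density $f$ has exponential tails, so $\mathbb E\max_iY_i^2=O(\log^2J)$. By the chain rule, the expected conditional divergence is
$$O(\Delta z_m^2\log^2J)=O(1/\log J).$$
Applying (F2) conditionally, and then Jensen's inequality, gives $Q_{x-z}(\ell_2>1)\to0$.

Splitting $E_m^c$ according to whether $\ell_1+\ell_2>H$, we conclude that
$$1-\psi(x,x-z)\le o(1)+e^H\big(1-\psi(x,x)\big),$$
uniformly in $x$. Now average over $x=s$. By (9) and regularity,
$$1-\Psi(z)\le o(1)+J^{-\varepsilon/2}\log^6J+O_J(1/M)=o(1).$$

**Step 4: Summation.** By (9) and Step 3, every regular $m$ satisfies $\mathbb P_0(E_m)\ge(1-o(1))\,2f(0)z_m$. On the range $m\ge\varepsilon J$ we have $z_m=O(\sqrt{\log J/J})$. Omitting $o(J)$ indices therefore changes the resulting sum by $o(\sqrt{J\log J})$. Thus (8) yields
$$\frac{\mathbb E\mathcal X}{\sqrt{J\log J}}\ge2f(0)(1-\varepsilon)\int_\varepsilon^1\frac{1-x}{\sqrt x}\,dx-o(1).$$
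The integral tends to $4/3$ as $\varepsilon\to0$. ∎

## E Proof of Proposition 6.1: General Bounded Scores

Let every judge return Bernoulli$(s)$ responses. For a small $\alpha\le1/10$, let the prior put $s=1/2$ with probability $\alpha$, and $s=\alpha^3$ otherwise. Take $t=1/5$ and $\Lambda=\alpha^{-5/4}$. Fix an integer $n$ with $nc_{\min}\ge2(b+1)$.

Consider a deterministic strategy that receives only zeros. If it makes more than $n$ calls, its expected cost under the prior is at least $nc_{\min}(1-\alpha)^{n+1}$. Otherwise it stops within $n$ calls, and its output is at distance at least $t$ from one of the two possible scores. Its expected penalty is then at least
$$\Lambda\min\{\alpha2^{-n},(1-\alpha)^{n+1}\}.$$
For small $\alpha$, both bounds exceed $b+1$. By averaging, every randomized strategy also has risk at least $b+1$.

Lemma C.1 now gives $\|\hat s-s\|_p^p\gtrsim K\alpha^{5/4}$ with probability tending to one, with a constant independent of $\alpha$. Since $r\ge2/3$, we have $\mathbb Eu_k^r\le\alpha+\alpha^{3r/2}\le2\alpha$. Thus $\theta^r\le3\alpha$ with probability tending to one, and on this event
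$$\theta^p\lesssim\alpha^{1+p/2}\le\alpha^{3/2}.$$
By (1), $\liminf_K\rho_K(b)\gtrsim\alpha^{-1/(4p)}$. Letting $\alpha\to0$ completes the proof. ∎
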